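# Recombination does not lower the residual location error of evolution strategies at vanishing mutation strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under fitness noise of constant strength, an evolution strategy (ES) stalls at some distance from the optimum. Arnold and Beyer approximated this residual location error for the $(\mu/\mu_I,\lambda)$-ES on the $N$-dimensional sphere. Their formula for its square contains a factor $1/\mu$, which enters through genetic repair. It is natural to ask how much of that factor is lost without recombination, and which way of reproducing leaves the smallest error.

We answer both questions in the limit of vanishing mutation strength, for fixed $N$ and $\lambda$ and Gaussian noise of strength $\sigma_\varepsilon$. The strategies considered form descendants as mutated convex combinations of a ranked population and favor the better ranks. On smooth strongly convex functions, their steady state tends to an explicit Gibbs distribution, which is unchanged if recombination is replaced by copying a single mate. On the sphere, the smallest squared error in this class is $N\sigma_\varepsilon/(4(\lambda-1)c_{1,\lambda})$, where $c_{1,\lambda}\sim\sqrt{2\ln\lambda}$. A strategy without recombination attains it. For $N\ge4$, the root mean square fitness of that strategy is lower, by a factor of order at least $\sqrt{\ln\lambda}$, than that of global recombination with any weights at any constant mutation strength.

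*Keywords:* Evolution strategies; Noise; Recombination; Residual location error; Steady state

## 1. Introduction

Evolution strategies are often chosen for problems whose objective function can be measured only approximately. If the noise does not fade near the optimum, a strategy with a fixed population size and mutation strength eventually stops improving and fluctuates about the optimum. The size of these fluctuations limits the accuracy of the population, however long the strategy is run.

Beyer [4] estimated this residual location error for the $(1,\lambda)$-ES, and he surveyed the phenomenon for a wider range of algorithms in [6]. Arnold and Beyer [2] derived an approximate progress rate for the $(\mu/\mu_I,\lambda)$-ES on the finite-dimensional noisy sphere. By locating its zero and letting the mutation strength vanish, they obtained

$$R_\infty^2\simeq\frac{N\sigma_\varepsilon}{4\mu c_{\mu/\mu,\lambda}}.\tag{1}$$

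The factor $\mu$ in their derivation is due to *genetic repair* [5]: averaging $\mu$ parents divides the variance of the harmful components of the mutations by $\mu$. Beyer and Arnold [7] extended the estimate to ellipsoids under an equipartition assumption. For the $(\mu,\lambda)$-ES without recombination, Arnold and Beyer [3] used an approximate moment analysis in an idealized environment to trace the benefit of a population to its variance. Rigorous analyses of recombinative strategies, such as that of Akimoto et al. [1], have largely dealt with noise-free functions.

The present paper asks whether Eq. (1) needs recombination at all. It does not. For a large class of rank-based strategies we determine the steady state exactly, in every dimension, as the mutation strength tends to zero. It depends only on the selection intensity and on the probability that two descendants inherit from the same parent. The $(\mu,\lambda)$-ES therefore obeys Eq. (1) with the same constant. We then minimize the error over the class. The optimum is attained by discarding the worst individual and duplicating the best. Finally, we prove a lower bound for global recombination on the sphere that holds at every mutation strength. For large populations it shows that no tuning can close the gap.

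The closest earlier ideas come from quantitative genetics. Robertson [13] related the limits of artificial selection to the product of effective population size and selection intensity. Lande [12] obtained a stationary distribution of Gibbs form for a mean phenotype, assuming normally distributed phenotypes of constant variance. The probability of a common parent is the basic parameter of the models of Cannings [9]. Our limit law is of Lande's type, but we derive it from the actual Markov chain and assume nothing about the shape or the variance of the population. To our knowledge, this derivation, the optimal error and the lower bound are new.

Section 2 describes the strategies and the fitness environment. Section 3 determines the steady state. Section 4 discusses the role of recombination, the optimal strategy, the lower bound, and the price of doing without recombination. Section 5 concludes.

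## 2. Algorithms, fitness environment, and performance measure

### 2.1. Reproduction schemes

A population consists of $\lambda\ge2$ points $y_1,\dots,y_\lambda\in\mathbb R^N$. Each is evaluated once, and $\pi(k)$ denotes the index of the point with the $k$th smallest perceived value. A random $\lambda\times\lambda$ matrix $A$ with nonnegative entries and unit row sums is then drawn from a fixed distribution, independently of everything else. The next population is

$$y_i'=x_i+\sigma z_i,\qquad x_i=\sum_{k=1}^\lambda A_{ik}\,y_{\pi(k)},\tag{2}$$

where the $z_i$ are independent standard normal vectors and the mutation strength $\sigma$ is constant. We call the distribution of $A$ the *reproduction scheme*. It is *asexual* if all entries of $A$ are 0 or 1.

In the $(\mu/\rho_I,\lambda)$-ES the rows are independent. Each has the entry $1/\rho$ in $\rho$ columns chosen uniformly from the first $\mu$. The case $\rho=\mu$ is the strategy of [2], and $\rho=1$ is the $(\mu,\lambda)$-ES. Weighted recombination with nonnegative weights corresponds to identical, deterministic rows.

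Let $e_k$ be the expectation of the $k$th largest of $\lambda$ independent standard normal variates. Thus $\sum_ke_k=0$, $c_{1,\lambda}=e_1=-e_\lambda$, and $\mu c_{\mu/\mu,\lambda}=e_1+\dots+e_\mu$. Define

$$w_k=\frac1\lambda\,\mathrm E\sum_iA_{ik},\qquad c=\sum_kw_ke_k,$$

$$\kappa=\frac{1}{\lambda(\lambda-1)}\,\mathrm E\sum_{i\ne j}\sum_kA_{ik}A_{jk},\qquad \chi=\frac1\lambda\,\mathrm E\sum_{i,k}A_{ik}^2,\qquad\gamma=1-\chi+\kappa .$$

Here $w_k$ is the mean contribution of rank $k$, and $c$ is the selection intensity. In an asexual scheme, $\kappa$ is the probability that two distinct descendants, chosen at random, have the same parent.

All schemes are assumed to favor the better ranks:

$$w_1\ge\dots\ge w_\lambda,\qquad w_1>w_\lambda .$$

This implies $c>0$. It also implies $\kappa>0$, because with positive probability the first column has a sum above one, and hence two positive entries. Since $\kappa\le\chi\le1$, we have $0<\gamma\le1$.

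### 2.2. The fitness environment

The function $f$ to be minimized is twice continuously differentiable and has its minimum $f(0)=0$ at the origin. The eigenvalues of its Hessian lie in a fixed interval $[a,b]$ with $a>0$. The main example is the sphere $f(x)=\|x\|^2$. The perceived value of $y_i$ is $f(y_i)+\sigma_\varepsilon\xi_i$, where the $\xi_i$ are independent standard normal variates and $\sigma_\varepsilon>0$ is constant.

### 2.3. Measuring the residual error

Let $m$ be the centroid of the population and $D$ its diameter, and put

$$d_i=y_i-m,\qquad S=\frac1{\lambda-1}\sum_id_id_i^\top .$$

We will see that the population has a unique stationary distribution, its *steady state*. On the sphere we define

$$R_\infty^2=\lim_{\sigma\to0}\mathrm E\|m\|^2,$$

with the expectation taken in the steady state. The diameter tends to zero in this limit, so any individual could be used in place of the centroid.

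## 3. The steady state

The analysis has three steps. Section 3.1 describes a single generation, Section 3.2 bounds the location and the spread of the population, and Section 3.3 derives the limit law. Section 3.4 extends it to dominant recombination.

After dividing $f$ by $\sigma_\varepsilon$, we may take $\sigma_\varepsilon=1$ in the proofs. We also assume $\sigma\le1$. Constants $C$, and those implied by $O(\cdot)$, may depend on $N,\lambda,a,b$, the scheme, and any exponent or test function in use. They do not depend on $\sigma$ or on the population.

Write $\mathrm E_y$ for expectation given the current population, and set

$$f_i=f(y_i),\qquad \delta=\max_if_i-\min_if_i,\qquad u=1+f,\qquad M=\max_iu(y_i).$$

The assumptions on $f$ give $\delta\le CD\sqrt M$ and

$$u(x+v)\le Cu(x)(1+\|v\|^2),\qquad \|\nabla^2(u^p)\|\le Cu^{p-1}\quad(p=1,2,\dots).\tag{3}$$

### 3.1. Effects of a single generation

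Let $q_i=\mathrm E_y\,w_{\pi^{-1}(i)}$ be the expected contribution of individual $i$.

**Lemma 1.** *(a) For every permutation $\pi_0$,*

$$\lambda!\,\mathrm P_y(\pi=\pi_0)=1-\sum_ke_kf_{\pi_0(k)}+O(\delta^2).$$

*The distribution of $\pi$ is within $C\min(1,\delta)$ of the uniform distribution in total variation.*

*(b) For every nondecreasing function $g$,*

$$\frac1\lambda\sum_ig(f_i)-\sum_iq_ig(f_i)\ge C^{-1}\bigl(g(\max_if_i)-g(\min_if_i)\bigr)\tanh\delta .$$

**Proof.** (a) The probability is the Gaussian measure of a cone shifted by $(f_1,\dots,f_\lambda)$. Its first and second derivatives with respect to the shift are bounded. It is unchanged if a constant is subtracted from all the $f_i$, so we may assume $|f_i|\le\delta$. At zero shift it equals $1/\lambda!$, and its derivative with respect to $f_{\pi_0(k)}$ is $\mathrm E[\xi_{\pi_0(k)};\pi=\pi_0]=-e_k/\lambda!$. Both claims follow from Taylor's theorem.

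(b) As $\sum_iq_i=1$, the left-hand side equals

$$\frac1\lambda\sum_{i<j}(q_i-q_j)\bigl(g(f_j)-g(f_i)\bigr).\tag{4}$$

Suppose that $f_i\le f_j$. Condition on the unordered pair $s<t$ of the perceived values of $i$ and $j$, and on all other perceived values. The odds that $s$ belongs to $i$ are $\exp((f_j-f_i)(t-s))$. Hence

$$q_i-q_j=\mathrm E_y\Bigl[\,|w_{\pi^{-1}(i)}-w_{\pi^{-1}(j)}|\,\tanh\tfrac12(f_j-f_i)(t-s)\Bigr]\ge0,$$

and all terms in (4) are nonnegative.

Now let $i$ be a best and $j$ a worst individual. With a fixed positive probability, $\xi_i<-1$, $\xi_j>1$, and all other noise terms lie in $(-1,1)$. On this event $i$ ranks first, $j$ ranks last, and $t-s\ge2$. Thus $q_i-q_j\ge C^{-1}(w_1-w_\lambda)\tanh\delta$. ∎

**Lemma 2.** *With primes denoting the next generation,*

$$\mathrm E_y[m'-m]=-cS\nabla f(m)+O(MD^3),\tag{5}$$

$$\mathrm E_y[(m'-m)(m'-m)^\top]=\kappa S+\tfrac1\lambda(\sigma^2I-\gamma S)+O(MD^3),\tag{6}$$

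$$\mathrm E_yS'=(1-\gamma)S+\sigma^2I+O(MD^3).\tag{7}$$

*If the ranking is replaced by a uniformly random one, (6) and (7) hold without error terms.*

**Proof.** Let $\mathrm E^0$ refer to a uniform ranking. For two families $(\alpha_i)$ and $(\beta_i)$ that each sum to zero,

$$\mathrm E^0\,\alpha_{\pi(k)}\beta_{\pi(l)}=\Bigl(1_{k=l}-\frac1\lambda\Bigr)\frac1{\lambda-1}\sum_i\alpha_i\beta_i.\tag{8}$$

Lemma 1(a), Eq. (8) and $\sum_ke_k=0$ give

$$\mathrm E_y[m'-m]=\sum_kw_k\,\mathrm E_yd_{\pi(k)}=-\frac c{\lambda-1}\sum_id_if_i+O(D\delta^2).$$

Inserting $f_i=f(m)+d_i^\top\nabla f(m)+O(D^2)$ proves (5).

Eq. (8) also gives

$$\mathrm E^0(y_i'-m)(y_j'-m)^\top=\Bigl(\mathrm E\sum_kA_{ik}A_{jk}-\frac1\lambda\Bigr)S+1_{i=j}\,\sigma^2I .$$

The average over $i=j$ is $(\chi-1/\lambda)S+\sigma^2I$, and the average over $i\ne j$ is $(\kappa-1/\lambda)S$. The difference of these two averages is $\mathrm E^0S'$. Their combination with weights $1/\lambda$ and $1-1/\lambda$ is $\mathrm E^0(m'-m)(m'-m)^\top$. By Lemma 1(a), returning to the true ranking changes either quantity by $O(D^2\delta)$. ∎

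### 3.2. Bounding the location and the spread

**Lemma 3.** *The population has a unique stationary distribution and converges to it in total variation from every initial state. In the steady state, $\mathrm EM^p\le C$ for every $p$.*

**Proof.** Fix an integer $p\ge1$, and put $V_p=\lambda^{-1}\sum_iu(y_i)^p$ and $\psi(t)=t\tanh t$. We apply Lemma 1(b) to selection, the convexity of $u^p$ to recombination, and Taylor's theorem with (3) to mutation. Since $M^p-\min_iu(y_i)^p\ge M^{p-1}\delta$, the result is

$$\mathrm E_yV_p'\le V_p-C^{-1}M^{p-1}\psi(\delta)+C\sigma^2M^{p-1}.\tag{9}$$

Next we show that mutation keeps $\delta$ from being too small. Condition on the points $x_1,\dots,x_\lambda$ in (2), and let $x_i$ have the largest value $\tilde M$ of $u$. Suppose that $\tilde M$ exceeds a sufficiently large constant. Write $\nabla f(x_i)=Gn$, where $n$ is a unit vector and $G\ge\sqrt{2af(x_i)}$.

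If $z_i$ lies in the unit ball about $2n$, then $f(y_i')\ge f(x_i)+\sigma G$. If it lies in the unit ball about $-n$, then $f(y_i')\le f(x_i)+2b\sigma^2$. Whatever the other mutations are, on one of these two balls we therefore have

$$\delta'\ge\tfrac12\sigma(G-2b)\ge C^{-1}\sigma\tilde M^{1/2}.$$

Both balls have probability at least $1/C$, and on both $M'\ge\tilde M/C$ by (3).

Now $\psi(t)\ge\frac12\min(t,t^2)$ and $\sigma\le1\le\tilde M$. Also, by (3), the conditional expectation of $M'^{\,p-1/2}$ is at most $C\tilde M^{p-1/2}$. Subtracting a constant to cover the remaining values of $\tilde M$, we obtain

$$\mathrm E\bigl[M'^{\,p-1}\psi(\delta')\bigr]\ge\sigma^2\bigl(C^{-1}\,\mathrm EM'^{\,p-1/2}-C\bigr).\tag{10}$$

Start with all individuals at the origin. The last term of (9) contains a lower power of $M$ than (10) does, so it can be absorbed. For generations $t\ge1$ this gives

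$$\mathrm EV_{p,t+1}\le \mathrm EV_{p,t}-\sigma^2\bigl(C^{-1}\,\mathrm EM_t^{p-1/2}-C\bigr).$$

Hence the time averages of $\mathrm EM_t^{p-1/2}$ have upper limit at most $C$.

The transition kernel depends continuously on the population. The Krylov–Bogolyubov argument therefore yields a stationary distribution, and Fatou's lemma gives the moment bounds. All transition probabilities have everywhere positive densities, so uniqueness and convergence follow from Doob's theorem. ∎

Existence, uniqueness, convergence and finiteness of the moments extend to $\sigma>1$ by rescaling the search space.

**Lemma 4.** *For all sufficiently small $\sigma$, the steady state satisfies $\mathrm ED^p\le C\sigma^p$ for every $p\ge1$.*

**Proof.** Arrange the individuals of generation $t$ as the rows of a matrix $Y_t$. Then $Y_{t+1}=B_tY_t+\sigma Z_t$, where $B_t$ is $A$ with its columns permuted according to the ranking. We use Dobrushin's coefficient

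$$\tau(B)=\tfrac12\max_{i,j}\sum_k|B_{ik}-B_{jk}|.$$

It is at most one and submultiplicative. The diameter of $BY$ is at most $\tau(B)$ times that of $Y$.

Suppose first that the rankings are independent and uniform. By (7) with $\sigma=0$, each column of a product of $n$ of the $B_t$ has expected sample variance at most $(1-\gamma)^n$. Fix $n$ so large that the expected coefficient of this product is at most $1/4$.

Now couple the true rankings with uniform ones, one generation at a time, using Lemma 1(a). For every block $J$ of $n$ consecutive generations,

$$\mathrm E\Bigl[\tau\Bigl(\prod_{t\in J}B_t\Bigr)\Bigm|Y_0\Bigr]\le\frac14+C\sum_{t\in J}\mathrm E[\min(1,\delta_t)\mid Y_0].\tag{11}$$

Let $\ell$ be a multiple of $n$. Summing (9) with $p=1$ gives

$$\sum_{t<\ell}\mathrm E[\psi(\delta_t)\mid Y_0]\le C(M_0+\sigma^2\ell).$$

One of the $\ell/n$ blocks thus contributes at most $C(M_0/\ell+\sigma^2)$ to this sum. Apply (11) to that block, using $\min(1,\delta)^2\le2\psi(\delta)$ and the Cauchy–Schwarz inequality. With $\tau_t=\tau(B_{t-1}\cdots B_0)$, we find a constant $\eta>0$ such that

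$$\mathrm E[\tau_\ell\mid Y_0]\le\tfrac12\qquad\text{whenever }\sigma\le\eta\text{ and }M_0\le\eta\ell .$$

Start the chain in its steady state and apply this bound to $\ell$ successive windows of length $\ell$. This yields

$$\mathrm E\tau_{\ell^2}\le2^{-\ell}+\ell\,\mathrm P(M>\eta\ell).$$

By Lemma 3 and the monotonicity of $\tau_t$, the expectation $\mathrm E\tau_t$ decays faster than every power of $t$, uniformly in $\sigma\le\eta$. As $\tau_t\le1$, so does $\|\tau_t\|_{L^{2p}}$.

Finally, unroll the recursion for $Y_t$, with $\tau_0=1$. Stationarity and Hölder's inequality give

$$\|D\|_{L^p}\le\|\tau_t\|_{L^{2p}}\|D\|_{L^{2p}}+C\sigma\sum_{j\ge0}\|\tau_j\|_{L^{2p}} .$$

The first term vanishes as $t\to\infty$, and the series is bounded. ∎

### 3.3. Computing the limit law

**Theorem 1.** *Fix a scheme as in Section 2.1 and a function as in Section 2.2. As $\sigma\to0$, the steady state centroid converges, in distribution and with all moments, to the law with density proportional to*

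$$\exp\bigl(-f(x)/T\bigr),\qquad T=\frac{\sigma_\varepsilon\kappa}{2c}.$$

*On the sphere, $\mathrm E\|m\|^2=R_\infty^2+O(\sigma)$ with*

$$R_\infty^2=\frac{N\sigma_\varepsilon\kappa}{4c}.\tag{12}$$

**Proof.** By Lemmas 3 and 4, $m$ and $m'$ are bounded in every $L^p$. In every $L^p$, moreover, $m'-m$ is $O(\sigma)$, while $S$ and $S'$ are $O(\sigma^2)$. Hölder's inequality then bounds the expectations of all the remainders below by $O(\sigma^3)$.

Let $g$ be a $C^1$ function with polynomially bounded gradient. By stationarity,

$$\mathrm E[g(m)S]=\mathrm E[g(m')S']=\mathrm E[g(m)S']+O(\sigma^3).$$

Together with (7), this gives

$$\gamma\,\mathrm E[g(m)S]=\sigma^2\,\mathrm E[g(m)]\,I+O(\sigma^3).\tag{13}$$

Let $h$ be a $C^3$ function with polynomially bounded derivatives. Expand $0=\mathrm E[h(m')-h(m)]$ to second order and insert (5) and (6):

$$\mathrm E\Bigl[-c\,\nabla h^\top S\nabla f+\tfrac12\operatorname{tr}\Bigl(\nabla^2h\,\bigl(\kappa S+\tfrac1\lambda(\sigma^2I-\gamma S)\bigr)\Bigr)\Bigr]=O(\sigma^3),$$

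where all derivatives are evaluated at $m$. Apply (13) with $g=\partial_kh\,\partial_lf$ and with $g=\partial_k\partial_lh$. It allows us to replace $S$ by $\sigma^2I/\gamma$ throughout. Division by $c\sigma^2/\gamma$ leaves

$$\mathrm E[Lh(m)]=O(\sigma),\qquad Lh=T\Delta h-\nabla f^\top\nabla h.\tag{14}$$

On the sphere, the choice $h(x)=\|x\|^2$ gives $2NT-4\,\mathrm E\|m\|^2=O(\sigma)$, which proves (12).

In general, the laws of $m$ are tight, and every limit point $\nu$ satisfies $\int Lh\,d\nu=0$ for all smooth, compactly supported $h$. By Echeverría's theorem [10, Theorem 4.9.17], this identity implies that $\nu$ is stationary for the diffusion $dX=-\nabla f(X)\,dt+\sqrt{2T}\,dW$. The stated Gibbs law is stationary for this diffusion. It is the only stationary law, since by strong convexity two solutions driven by the same Brownian motion approach each other. Convergence of the moments follows from Lemma 3. ∎

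### 3.4. Dominant recombination

In dominant recombination the coordinates are inherited separately. To cover it, let coordinate $n$ in (2) be formed with its own matrix $A^{(n)}$. These matrices all have the distribution of $A$ and may depend on each other. Assume that, with positive probability, all descendants take all their coordinates from the top-ranked individual. The $(\mu/\rho_D,\lambda)$-ES, in which each descendant takes each coordinate from a random one of its $\rho$ parents, has this form.

Theorem 1 remains true for such strategies. Three steps of the proof change.

*The spread.* Recombination never increases the range of a coordinate. It reduces all ranges to zero after independent geometric waiting times, which do not depend on the mutations. Starting from the origin, we thus have $\sup_t\mathrm ED_t^p\le C\sigma^p$. This replaces Lemma 4.

*Inequality (9).* Given the ranking, $x_i$ has mean $\sum_k(\mathrm EA_{ik})y_{\pi(k)}$. It lies in the smallest coordinate box containing the population. That box has diameter at most $CD$, and $u\le CM$ on it. Taylor's theorem about the mean therefore gives (9) with the additional term $CD^2M^{p-1}$. For every $\eta>0$, Young's inequality bounds this term by

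$$\sigma^2\bigl(\eta M^{p-1/2}+C_\eta(D/\sigma)^{4p-2}\bigr).$$

With $\eta$ small, the proof of Lemma 3 goes through.

*Lemma 2.* Eq. (5) and the diagonal entries of (6) and (7) are unchanged. In entry $(n,l)$ with $n\ne l$, the constants $\kappa$, $\chi$ and $\gamma$ are defined through the products $A^{(n)}_{ik}A^{(l)}_{jk}$. The assumption ensures $\gamma_{nl}\ge\kappa_{nl}>0$. The off-diagonal entries of $\mathrm E[g(m)S]$ are therefore still $O(\sigma^3)$, and (14) follows as before.

## 4. Discussion

### 4.1. The role of recombination

Every scheme has an *asexual counterpart*. Having drawn $A$, let each descendant $i$ independently copy the individual of rank $k$ with probability $A_{ik}$. This preserves the $w_k$. It also preserves $\kappa$, which involves only pairs of distinct rows.

**Corollary 1.** *A scheme and its asexual counterpart have the same limit law. For all $1\le\rho\le\mu<\lambda$, the $(\mu/\rho_I,\lambda)$-ES and the $(\mu/\rho_D,\lambda)$-ES on the sphere satisfy*

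$$R_\infty^2=\frac{N\sigma_\varepsilon}{4\mu c_{\mu/\mu,\lambda}}.$$

**Proof.** The first claim follows from Theorem 1. For the second, the rows are independent with mean $(w_k)$, so $\kappa=\sum_kw_k^2=1/\mu$ and $c=c_{\mu/\mu,\lambda}$. ∎

Eq. (1) is thus exact in every dimension, and it holds equally for the $(\mu,\lambda)$-ES.

The reason is visible in Lemma 2. The drift of the centroid and its random motion are both proportional to the population variance, which is $\sigma^2/\gamma$ on average. Recombination affects that variance, but the variance cancels from the balance. With global intermediate recombination, $\gamma=1$, and genetic repair reduces the variance of the centroid's steps to $\sigma^2/\mu$. Without recombination there is no such reduction. However, $\gamma=1/\mu$ in that case, so the population variance and the drift are $\mu$ times larger.

For $f(x)=\sum_nh_nx_n^2$ with all $h_n>0$, the limit law is Gaussian and every summand has mean $T/2$. This proves, for vanishing mutation strength, the equipartition assumed in [7].

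### 4.2. Minimizing the residual location error

By (12), the error can be lowered by avoiding chance variation in the number of descendants. Suppose that $\mu$ divides $\lambda$ and each of the best $\mu$ individuals receives exactly $\lambda/\mu$ mutated copies. Then $\kappa=(\lambda/\mu-1)/(\lambda-1)$. This *balanced* $(\mu,\lambda)$-ES improves on Eq. (1) by the factor $(\lambda-\mu)/(\lambda-1)$. The best scheme takes the idea further.

**Theorem 2.** *Every scheme of Section 2.1 or 3.4 satisfies*

$$T\ge\frac{\sigma_\varepsilon}{2(\lambda-1)c_{1,\lambda}},\qquad\text{and on the sphere}\qquad R_\infty^2\ge\frac{N\sigma_\varepsilon}{4(\lambda-1)c_{1,\lambda}}.$$

*Equality holds for the asexual scheme in which the top-ranked individual has two descendants, the bottom-ranked one has none, and every other individual has one.*

**Proof.** By passing to the asexual counterpart of $A$, we may assume that rank $k$ has an integer number $n_k$ of descendants. Since $\sum_k(n_k-1)=0$,

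$$\lambda(\lambda-1)\kappa=\mathrm E\sum_kn_k(n_k-1)=\mathrm E\sum_k(n_k-1)^2\ge\mathrm E\sum_k|n_k-1|.$$

Since $\sum_ke_k=0$ and $|e_k|\le c_{1,\lambda}$,

$$\lambda c=\mathrm E\sum_k(n_k-1)e_k\le c_{1,\lambda}\,\mathrm E\sum_k|n_k-1|.$$

Hence $c\le(\lambda-1)c_{1,\lambda}\kappa$. Both inequalities are equalities for $(n_k)=(2,1,\dots,1,0)$. ∎

Replacing the worst individual is familiar from steady state genetic algorithms [14]. In the present scheme, however, all individuals are mutated and evaluated anew in each generation. It is a comma strategy with the same cost per generation as the others.

Table 1 evaluates the formulas for a dimension and a population size used in [2], with the $e_k$ taken from [11].

*Table 1. Squared residual location error on the sphere for $N=40$ and $\lambda=32$.*

| Strategy | $R_\infty^2/\sigma_\varepsilon$ |
|---|---|
| $(8/8_I,32)$-ES or $(8,32)$-ES | 1.01 |
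| $(16/16_I,32)$-ES or $(16,32)$-ES | 0.80 |
| Balanced $(16,32)$-ES | 0.41 |
| Scheme of Theorem 2 | 0.16 |

### 4.3. Global recombination at arbitrary mutation strength

Theorem 1 leaves open the possibility that global recombination does much better at a well-chosen positive mutation strength. The next result excludes this on the sphere. It also allows negative weights.

**Theorem 3.** *Let $f$ be the sphere with $N\ge4$, and let $w_1,\dots,w_\lambda$ be real numbers with sum one. Consider the strategy $y_i=x+\sigma z_i$, $x'=\sum_kw_ky_{\pi(k)}$, and put*

$$F_0=\frac{N-1-\sqrt{2N-2}}{2\lambda}\,\sigma_\varepsilon .$$

*For every $\sigma>0$ the following hold.*

*(a) If $f(x)<F_0$, then $\mathrm Ef(x')>f(x)$.*

*(b) Every stationary distribution of $x$ satisfies $\sqrt{\mathrm Ef(x)^2}\ge F_0$.*

**Proof.** Take $\sigma_\varepsilon=1$ and $x=(R,0,\dots,0)$. Single out one descendant $y=x+\sigma\zeta$. Denote its noise term by $\xi$ and its first coordinate by $Y=R+\sigma\zeta_1$. Let $\omega$ be $\lambda$ times the weight that it receives, so that $\mathrm E\omega=1$.

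Since $\omega$ depends on $y$ only through $\|y\|^2+\xi$, we have $\mathrm E[\omega\mid y]=g(\|y\|^2)$. The function $g$ is smooth and bounded, and $g'(\|y\|^2)=\mathrm E[\xi\omega\mid y]$. Gaussian integration by parts, twice in $\zeta_2$ and once in $\zeta_1$, gives

$$\mathrm E\zeta_2^2g=1+2\sigma^2\,\mathrm E\zeta_2^2g',\qquad 
\mathrm EY\zeta_2^2g=\mathrm EYg+2\sigma^2\,\mathrm EY\zeta_2^2g',\qquad
\sigma\,\mathrm E\zeta_1\zeta_2^2g=2\sigma^2\,\mathrm EY\zeta_2^2g' .$$

Subtracting the third identity from the second gives $\mathrm EYg=R\,\mathrm E\zeta_2^2g$. Identities of this kind are familiar from estimation theory [8].

Put $W=(\zeta_2^2+\dots+\zeta_N^2)/(N-1)$, and let $\tilde{\mathrm E}[\,\cdot\,]=\mathrm E[W\,\cdot\,]$. This is the expectation under a probability measure for which $\xi$ is still standard normal. Let $v$ and $s^2$ be the mean and the variance of $\omega$ under that measure. By symmetry among $\zeta_2,\dots,\zeta_N$, the identities above give

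$$\mathrm Ex'_1=\mathrm EYg=vR,\qquad 1-v=-2\sigma^2\,\tilde{\mathrm E}[\xi\omega]\le2\sigma^2s .$$

Changing the sign of the last $N-1$ components of any one mutation vector leaves the ranking unchanged. Cross terms therefore vanish, and

$$\mathrm E\sum_{n\ge2}x_n'^{\,2}=\sigma^2\,\frac{N-1}\lambda\,(v^2+s^2).$$

Using $\mathrm Ex_1'^{\,2}\ge v^2R^2$ and $1-v^2\le2(1-v)$, we arrive at

$$\mathrm Ef(x')-f(x)\ge\sigma^2\Bigl(\frac{N-1}{\lambda}(v^2+s^2)-4sR^2\Bigr).\tag{15}$$

Under $\tilde{\mathrm E}$, the variable $1/W$ has mean one and variance $\eta^2=\mathrm E[1/W]-1=2/(N-3)$. Hence

$$1=\tilde{\mathrm E}[\omega/W]\le v+\eta s .$$

In particular, $v^2+s^2>0$. Let $\beta=\eta+\sqrt{1+\eta^2}$, so that $\beta=2\eta+1/\beta$. Then

$$\beta(v^2+s^2)=\beta v^2+s^2/\beta+2\eta s^2\ge2s(v+\eta s)\ge2s.\tag{16}$$

The right-hand side of (15) is therefore positive if $R^2<(N-1)/(2\beta\lambda)$. This threshold is at least $F_0$, because

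$$\frac1\beta=\frac{\sqrt{N-1}-\sqrt2}{\sqrt{N-3}}\ge1-\sqrt{\frac2{N-1}} .$$

This proves (a).

For (b) we may assume that $\mathrm ER^4$ is finite. Let $\bar v$ and $\bar s$ be the root mean squares of $v$ and $s$ under the stationary distribution. They satisfy $\bar v+\eta\bar s\ge1$, and hence (16). Averaging (15) and using the Cauchy–Schwarz inequality gives

$$\frac{N-1}\lambda(\bar v^2+\bar s^2)\le4\bar s\sqrt{\mathrm ER^4}\le2\beta(\bar v^2+\bar s^2)\sqrt{\mathrm ER^4},$$

which proves (b). ∎

For large $N$ and $\lambda$, the bound is about $0.5\,N\sigma_\varepsilon/\lambda$. It is close to sharp, since Corollary 1 gives about $0.63\,N\sigma_\varepsilon/\lambda$ for $\mu=\lambda/2$.

For the scheme of Theorem 2, the root mean square fitness tends to $\sqrt{1+2/N}\,R_\infty^2$ as $\sigma\to0$, because the limit law is Gaussian. The root mean square fitness of every strategy in Theorem 3 is at least

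$$\frac{2\,(N-1-\sqrt{2N-2})}{\sqrt{N(N+2)}}\cdot\frac{\lambda-1}{\lambda}\,c_{1,\lambda}$$

times this limit. The factor exceeds 2.9 for $N=40$ and $\lambda=32$. For every $N\ge4$ it grows like $\sqrt{\ln\lambda}$.

### 4.4. The price of asexual reproduction

The limit in Theorem 1 is not uniform in the population size. Without recombination, selection alone has to remove the damage done by mutation.

**Proposition 1.** *For an asexual scheme on the sphere and every $\sigma>0$, the steady state satisfies*

$$\mathrm E\,\frac1\lambda\sum_if_i^2\ge\frac{N\sigma^2\sigma_\varepsilon}{\lambda w_1}.$$

**Proof.** Mutation adds $N\sigma^2$ to the expected mean of the $f_i$. By stationarity, this equals the expectation of (4) with $g(t)=t$.

Exchanging $f_i$ and $f_j$ exchanges $q_i$ and $q_j$. It changes the distribution of the perceived values by at most $|f_i-f_j|/\sigma_\varepsilon$ in total variation. Thus $|q_i-q_j|\le w_1|f_i-f_j|/\sigma_\varepsilon$. The claim follows from $\sum_{i<j}(f_i-f_j)^2\le\lambda\sum_if_i^2$. ∎

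The scheme of Theorem 2 has $\lambda w_1=2$. For the root mean square fitness of its individuals to be within a constant factor of $R_\infty^2$, the mutation strength must be of order at most $\sqrt{N\sigma_\varepsilon}/(\lambda\sqrt{\ln\lambda})$. Mutations this small move the population slowly. Our results concern final accuracy, and they do not contradict the advantage in speed that is attributed to genetic repair in [2].

## 5. Conclusion

We have determined the steady state of a broad class of rank-based comma strategies under Gaussian fitness noise, on smooth strongly convex functions and in the limit of vanishing mutation strength. In this limit, every recombinative scheme has an asexual counterpart with the same error. The smallest error in the class is attained by duplicating the best individual at the expense of the worst. On the sphere with $N\ge4$, global recombination falls short of that scheme by a factor that grows without bound with the population size, whatever its weights and its constant mutation strength.

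The optimality in Theorem 2 has been proved only for vanishing mutation strength. It remains open whether some scheme in the class can improve on the order $N\sigma_\varepsilon/(\lambda\sqrt{\ln\lambda})$ at a positive mutation strength. It would also be of interest to find the best trade-off between the residual error and the time needed to reach it, as this is where recombination should show its value.
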